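# A κ^{3/2} Lower Bound for Finding Local Nash Equilibria in High-Dimensional Nondegenerate Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global linear rates for Gauss-Newton and Hamiltonian methods in zero-sum games rest on nondegeneracy: the singular values of the game Jacobian lie in a fixed interval $[\mu,L]$ everywhere. If such a game is also quadratic or convex-concave, then $O(\kappa\log(1/\epsilon))$ gradient queries give relative accuracy $\epsilon$, where $\kappa=L/\mu$. We prove that this rate does not extend to general nondegenerate games. For large $\kappa$, small $\epsilon$ and sufficiently high dimension, every randomized first-order method needs $\Omega(\kappa^{3/2}\log(1/\epsilon))$ queries. This holds even for $\mathcal C^\infty$ games whose only critical point is a strict local Nash equilibrium. When no bound is imposed on third derivatives, it also holds for deterministic methods that use derivatives of every order. A simple gradient method needs $O(\kappa^2\log(1/\epsilon))$ queries, so the optimal dimension-free exponent lies between $3/2$ and $2$.

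## 1 Introduction

This paper concerns the number of oracle calls needed to solve an unconstrained two-player zero-sum game

$$\text{Player 1: }\min_{\mathbf x\in\mathbb R^n} f(\mathbf x,\mathbf y),\qquad \text{Player 2: }\max_{\mathbf y\in\mathbb R^m} f(\mathbf x,\mathbf y),\tag{Game 1}$$

where $f$ is smooth but need not be convex in $\mathbf x$ or concave in $\mathbf y$. The goal is a local Nash equilibrium.

Several methods have only such equilibria as their stable points (Adolphs et al., 2019; Mazumdar et al., 2025). Gupta et al. (2024) studied how fast a method of this kind can be. They speed up their dynamics with a Gauss-Newton phase, and obtain a global linear rate for convex-concave games whose Jacobian satisfies $J^\top J\succeq\mu^2I$, under additional smoothness. For nonconvex-nonconcave games their rates are local, and they pose global convergence as future work.

The condition $J^\top J\succeq\mu^2I$ makes sense without convexity, and it removes the usual obstacles. There is exactly one critical point, and the squared gradient norm has no other stationary points. If also $\|J\|\le L$, the condition number $\kappa=L/\mu$ governs two large subclasses in the same way. Convex-concave games can be solved in $O(\kappa\log(1/\epsilon))$ queries, however nonlinear they are. So can quadratic games, however nonconvex they are. One might therefore expect conditioning alone to give this rate. We show that it does not.

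Our contributions, all for games with $\mu^2I\preceq J^\top J\preceq L^2I$ everywhere, are as follows.

1. For large $\kappa$ and high dimension, we prove that randomized first-order methods need $\Omega(\kappa^{3/2}\log(1/\epsilon))$ queries, even if the unique critical point is a strict local Nash equilibrium (Theorem 1).
2. We extend the bound to deterministic methods of every order, when third derivatives are unrestricted (Theorem 2). This covers Newton and Gauss-Newton methods with any deterministic line search or regularization.
3. We deduce that, in the same regime, merely halving the gradient norm takes $\Omega(\kappa^{3/2})$ queries (Corollary 3).

For comparison, we record an $O(\kappa^2\log(1/\epsilon))$ upper bound (Proposition 7). We do not close the gap between the two exponents.

## 2 Related Work

**The convex-concave setting.** Lower bounds of order $\kappa\log(1/\epsilon)$ are known from quadratic games (Ibrahim et al., 2020; Azizian et al., 2020). Restarting the method of Yoon and Ryu (2021) attains this order on all nondegenerate convex-concave games. Neither quadratic nor convex-concave instances can therefore give a stronger bound. To our knowledge, no bound superlinear in $\kappa$ was known for nondegenerate zero-sum games.

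**The nonconvex-nonconcave setting.** Without structural assumptions, exponentially many queries are needed on constrained domains (Daskalakis et al., 2021; Bernasconi et al., 2026). Abernethy et al. (2021) observed that nondegeneracy makes the squared gradient norm a Polyak-Łojasiewicz function. They derived linear rates that also depend on third derivatives. Hajizadeh et al. (2022) obtain linear rates when the players' interaction is dominant.

Minimization of Polyak-Łojasiewicz functions cannot be accelerated (Yue et al., 2023). That result does not settle our question: a lower bound for games needs a gradient map that is globally invertible, and must allow access to $f$ itself.

**Other settings.** For nonlinear equations, the guarantees of Nesterov (2007) and Polyak and Tremba (2017) depend on the Lipschitz constant of the Jacobian. Yudin and Gasnikov (2026) prove lower bounds for Gauss-Newton methods using instances built from a single scalar equation.

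Our proof uses the zero-chain and random-rotation framework of Carmon et al. (2020). The idea of inserting a linear chain into each link of a nonlinear chain comes from the nonconvex-strongly-concave lower bounds of Li et al. (2021) and Zhang et al. (2021). The new ingredient is a link that keeps the Hessian uniformly invertible on the whole space.

## 3 Preliminaries

We write $\mathbf z=(\mathbf x,\mathbf y)$. Norms are Euclidean or spectral.

### 3.1 Game-theoretic Concepts

Let $S=\operatorname{diag}(I_n,-I_m)$, $\omega=S\nabla f$ and $J=\nabla\omega=S\nabla^2f$. The singular values of $J$ are those of $\nabla^2 f$.

**Definition 1 (Differential Nash equilibrium).** A point $\mathbf z^*$ is a differential Nash equilibrium if $\omega(\mathbf z^*)=0$, $\nabla^2_{\mathbf{xx}}f(\mathbf z^*)\succ0$ and $\nabla^2_{\mathbf{yy}}f(\mathbf z^*)\prec0$.

Such a point is a strict local Nash equilibrium (Ratliff et al., 2016).

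**Definition 2 (Nondegeneracy).** A function $f\in\mathcal C^2$ is $(\mu,L)$-nondegenerate, for $0<\mu\le L$, if all singular values of $\nabla^2f$ lie in $[\mu,L]$ at every point.

Hadamard's theorem says that a $\mathcal C^1$ self-map of Euclidean space whose Jacobian has a uniformly bounded inverse is a diffeomorphism (Ortega and Rheinboldt, 1970, Section 5.3). A nondegenerate $f$ thus has exactly one critical point $\mathbf z^*$, and

$$\mu\|\mathbf z-\mathbf z'\|\le\|\nabla f(\mathbf z)-\nabla f(\mathbf z')\|\le L\|\mathbf z-\mathbf z'\|.\tag{1}$$

### 3.2 An Oracle Perspective

**Definition 3 (Methods).** A $T$-query method knows $n,m,\mu,L$ and a starting point $\mathbf z_0$. It adaptively chooses arbitrary points $\mathbf z_1,\dots,\mathbf z_T$ and returns $\mathbf z_{T+1}$. A *first-order* method receives $f$ and $\nabla f$ at each query. A method *of any order* receives $f$ and all its derivatives. A *randomized* method may also use an independent random seed. All decision rules are measurable.

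Memory and computation between queries are unrestricted.

### 3.3 Motivation: Why Ordinary Chains Fail

Classical hard functions couple each coordinate only to its neighbors, so one query reveals one new coordinate. Their Hessians are tridiagonal. The inverse of a tridiagonal matrix with condition number $\kappa$ decays away from the diagonal on the scale of $O(\kappa)$ coordinates (Demko et al., 1984). Integrating along the Newton path shows that the solution decays on the same scale.

A superlinear bound therefore needs shortcuts between distant coordinates. These must be present near the solution and absent at the points a method can reach. The difficulty is to switch them on without making the Hessian singular anywhere in between.

## 4 Our Construction and Main Results

Proofs omitted from this section appear in Appendix A.

### 4.1 Lower Bounds

**Assumption 1.** The objective $f$ is $(\mu,L)$-nondegenerate.

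**Assumption 2.** Its critical point $\mathbf z^*$ is a differential Nash equilibrium.

**Theorem 1.** There are absolute constants $\kappa_0,C>0$ with the following property. Let $\kappa=L/\mu\ge\kappa_0$ and $T\ge1$. Then there is a dimension $n$ such that, for every randomized first-order $T$-query method, some $\mathcal C^\infty$ game on $\mathbb R^n\times\mathbb R^n$ satisfies Assumptions 1 and 2, has $\mathbf z^*\ne\mathbf z_0$, and forces

$$\|\mathbf z_{T+1}-\mathbf z^*\|\ \ge\ \frac13\exp\!\Big(-\frac{CT}{\kappa^{3/2}}\Big)\,\|\mathbf z_0-\mathbf z^*\|\tag{2}$$

with probability at least $0.9$.

**Theorem 2.** With $4\kappa_0$ and $8C$ in place of $\kappa_0$ and $C$, Theorem 1 also holds for deterministic methods of any order.

In both cases, reducing the distance to the equilibrium by a factor $\epsilon\le1/9$ takes $\Omega(\kappa^{3/2}\log(1/\epsilon))$ queries. Theorem 2 is consistent with local quadratic convergence of Gauss-Newton methods. The radius of that convergence depends on the Lipschitz constant of $J$, which Assumption 1 does not control.

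**Corollary 3.** Let $\kappa\ge4\kappa_0$. Consider a randomized first-order method, or a deterministic method of any order, that makes $T$ queries. Suppose that, in every dimension and from every start, it halves $\|\omega\|$ with probability at least $1/2$ on all $\mathcal C^\infty$ games satisfying Assumptions 1 and 2. Then $T+1\ge\kappa^{3/2}\log 2/(32C)$.

*Proof.* Run the method $4r$ times with fresh seeds, each time from the best point so far. Spend one extra query on each output, and one on $\mathbf z_0$. With probability tending to one as $r\to\infty$, at least $r$ runs succeed. By (1), the distance to $\mathbf z^*$ is then at most $\kappa2^{-r}$ times its initial value. For large $r$, Theorems 1 and 2 give

$$\kappa2^{-r}\ge\tfrac13\exp\big(-8C(4r(T+1)+1)/\kappa^{3/2}\big).$$

Take logarithms, divide by $r$, and let $r\to\infty$. ∎

### 4.2 The Hard Function

**Motivation.** Fix an integer $k\ge2$ and put $\gamma=1-k^{-2}$. The bilinear chain $\sum_j\lambda_j(h_j-\gamma h_{j-1})$, with $h_0=1$, has condition number $O(k^2)$. Its solution $h_j=\gamma^j$ decays over $k^2$ cells.

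We attach to each $\lambda_j$ a linear *delay line* of length about $2k$, whose far end $v_j$ is a copy of $\lambda_j$. A nonlinear *gate* hides the shortcut $\lambda_jh_j$ until the method has discovered $v_j$. Crossing $k^2$ cells then costs order $k^3$ queries.

**Lemma 4 (Gate).** There are absolute constants $K,C_1\ge1$ and a $\mathcal C^\infty$ function $\Psi(\lambda,v,h,\sigma)$ on $\mathbb R^3\times(0,\infty)$ with the following properties. It is positively homogeneous of degree two, and its Hessian in all four variables has norm at most $C_1$. Moreover:

- **(a) Closed state.** If $|v|,|h|\le\sigma/2$, then $\lambda h+\Psi=(1+K/2)vh+W(\lambda,\sigma)$, where $W=0$ for $|\lambda|\le\sigma/2$.
- **(b) Open state.** If $h>3\sigma$, then $\|\nabla_{\lambda,v,h}\Psi(0,0,h,\sigma)\|\le C_1\sigma$.
- **(c) Dissipation.** Let $A$ be the Hessian of $\Psi$ in $(\lambda,v,h)$ at any point. For all $\xi=(\alpha,\alpha,\beta)$ and $\bar\xi=(\beta,\beta,\alpha)$,
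$$\|A\xi\|^2\le C_1\,\bar\xi^\top A\xi .$$

Property (c) controls all the intermediate states. Whenever a perturbation of the main chain passes force into a delay line, the gate damps that perturbation in proportion.

The hard function has $M$ cells. Cell $j$ consists of the $2k+2$ coordinates

$$\lambda_j,\ w_{j,1},\ r_{j,1},\ w_{j,2},\ \dots,\ r_{j,k-1},\ w_{j,k},\ v_j,\ h_j,$$

in this order. Concatenating the cells gives $\zeta\in\mathbb R^N$, with $N=M(2k+2)$. Using the conventions $h_0=1$, $r_{j,0}=\lambda_j/\sqrt k$ and $r_{j,k}=v_j/\sqrt k$, define

$$g(\zeta,\sigma)=\sum_{j=1}^M\Big[\lambda_j(h_j-\gamma h_{j-1})+\Psi(\lambda_j,v_j,h_j,\sigma)+\sum_{l=1}^kw_{j,l}(r_{j,l-1}-r_{j,l})\Big].\tag{3}$$

**Lemma 5 (Conditioning).** There is an absolute constant $C_2$ such that $g(\cdot,\sigma)$ is $\big(1/(C_2k^2),\,C_2\big)$-nondegenerate for all $k\ge2$, $M\ge1$ and $\sigma>0$.

The remaining tool changes a Hessian near one point while preserving the value and gradient there. We use it to make the critical point a Nash equilibrium, and to make higher derivatives uninformative.

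**Lemma 6 (Local replacement).** Let $f\in\mathcal C^\infty$ be $(\mu,L)$-nondegenerate, with Hessians of the same inertia as $S$. Fix $\tau\in[\mu,L]$, a point $\bar{\mathbf z}$ and an open ball centered there. Some $(\mu/2,2L)$-nondegenerate $\tilde f\in\mathcal C^\infty$ agrees with $f$ outside the ball and, near $\bar{\mathbf z}$, equals

$$f(\bar{\mathbf z})+\nabla f(\bar{\mathbf z})^\top(\mathbf z-\bar{\mathbf z})+\tfrac\tau2(\mathbf z-\bar{\mathbf z})^\top S(\mathbf z-\bar{\mathbf z}).$$

## 5 Rates of Convergence in Games with Different Structures

We now compare the lower bound with attainable rates. Assumption 1 holds throughout, and accuracy is measured by the reduction in $\|\omega\|$.

### 5.1 Quadratic Zero-Sum Games

Here $H=\nabla^2f$ is constant, and products with $H$ are differences of gradients. The normal equations have matrix $H^2$, whose condition number is at most $\kappa^2$. Conjugate gradients therefore needs $O(\kappa\log(1/\epsilon))$ queries.

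### 5.2 Convex-Concave Zero-Sum Games

The anchored extragradient method of Yoon and Ryu (2021) uses two gradients per step and guarantees $\|\omega(\mathbf z_t)\|=O(L\|\mathbf z_0-\mathbf z^*\|/t)$. By (1), this is $O(\kappa\|\omega(\mathbf z_0)\|/t)$. Restarting every $O(\kappa)$ steps again gives $O(\kappa\log(1/\epsilon))$ queries.

### 5.3 Nonconvex-Nonconcave Zero-Sum Games

Corollary 3 rules out that rate here, but the complexity is still polynomial in $\kappa$. The merit function below is a variant of the gradient-based Nikaido-Isoda function of Raghunathan et al. (2019). Dong et al. (2026) combine a related gap function with an inverse-Lipschitz condition.

**Proposition 7.** Under Assumption 1, let $F=\nabla f$, $\eta=1/(2L)$ and

$$\mathbf z_{t+1}=\mathbf z_t-\frac1{8L}\Big[F(\mathbf z_t)-F\big(\mathbf z_t-\eta F(\mathbf z_t)\big)\Big].$$

Then $\|\omega(\mathbf z_t)\|^2\le3\big(1-\frac1{48\kappa^2}\big)^t\|\omega(\mathbf z_0)\|^2$.

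*Proof.* Put $\Phi(\mathbf z)=f(\mathbf z)-f(\mathbf z-\eta F(\mathbf z))-\frac\eta2\|F(\mathbf z)\|^2$. Since $F$ is $L$-Lipschitz,

$$\tfrac\eta4\|F\|^2\le\Phi\le\tfrac{3\eta}4\|F\|^2.\tag{4}$$

Let $d=F(\mathbf z)-F(\mathbf z-\eta F(\mathbf z))$, $s=-d/(8L)$ and $e=F(\mathbf z+s)-F(\mathbf z)$, so that $\|\eta e\|\le\|s\|/2$. Apply the Taylor bound to both values of $f$ and expand the square:

$$\Phi(\mathbf z+s)-\Phi(\mathbf z)\le d^\top(s-\eta e)+\tfrac L2\big(\|s\|^2+\|s-\eta e\|^2\big)\le\big(-4+\tfrac{13}8\big)L\|s\|^2\le-\frac{\|d\|^2}{32L}.$$

By (1) and (4), $\|d\|^2\ge\mu^2\eta^2\|F\|^2\ge2\mu^2\Phi/(3L)$. Hence $\Phi$ contracts by the stated factor, and (4) finishes the proof. ∎

## 6 Conclusion and Future Work

Uniform invertibility of the Jacobian makes a smooth zero-sum game tractable, but it does not replace convexity-concavity. In high dimension, dropping convexity-concavity costs at least a factor of order $\sqrt\kappa$, even when the only critical point is a strict local Nash equilibrium.

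Three questions remain open. (i) The optimal exponent lies in $[3/2,2]$, and we have not determined it. (ii) Our results do not cover randomized methods that use Hessians. (iii) They do not describe how the complexity improves under a prescribed Lipschitz constant for $J$.

## Appendix A. Proofs

### A.1 Proof of Lemma 4

**Building blocks.** Let $Z$ be a symmetric random variable with a $\mathcal C^\infty$ density supported in $2\le|Z|\le3$, and let $b=\mathbb E Z_+$. For $s>0$ put

$$B(t,s)=\tfrac12\mathbb E(sZ-t)_+^2 .$$

This function is smooth and homogeneous of degree two, and

$$B_{tt}=\mathbb P(sZ>t)\in[0,1],\qquad|B_{ts}|\le3B_{tt},\qquad|B_{ss}|\le9,\qquad|B_s|\le9s.\tag{5}$$

The last bound uses $\mathbb EZ=0$, which gives $B_s=\mathbb E\big[Z\big((sZ-t)_+-(-t)_+\big)\big]$.

Set $\psi(h,v,s)=\frac12[B(h+v,s)-B(h-v,s)]$. For $|t|\le2s$ we have $B=\frac14s^2\mathbb EZ^2-bst+\frac14t^2$. Consequently

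$$\psi=\tfrac12hv-bsv\ \text{ if }|h|,|v|\le s,\qquad\psi=0\ \text{ if }h-|v|\ge3s.\tag{6}$$

Let $\varsigma$ be the convolution of $\max(1,|t|)$ with a smooth even probability density supported in $[-\frac12,\frac12]$. Then $\varsigma\ge\max(1,|t|)$ and $|\varsigma'|\le1$. Also $\varsigma=1$ for $|t|\le\frac12$, and $\varsigma=|t|$ for $|t|\ge\frac32$. For a constant $K\ge1$ fixed below, define

$$s(a)=\sigma\,\varsigma\Big(\frac a{\sqrt K\sigma}\Big),\qquad V(a)=-Kb\int_0^as(t)\,dt,$$

suppressing the dependence on $\sigma$. Then

$$s\ge\sigma,\qquad|a|\le\sqrt K\,s,\qquad|s'|\le1/\sqrt K,\qquad|V''|\le b\sqrt K.\tag{7}$$

Let $\chi$ be smooth, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. With $a=\lambda-v$ and $s=s(a)$, define

$$\Psi=K\psi(h,v,s)+V(a)+Kb\sigma\lambda+\chi(h/s)\chi(v/s)\,R,$$

$$R=V(a+v)-V(a)-V'(a)v-ah .$$

This function is smooth and homogeneous of degree two.

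**Bounded Hessian.** In this paragraph constants may depend on $K$. On each of the two regions $|a|\ge\frac32\sqrt K\sigma$, the function $s$ is linear and $V$ is a quadratic form in $(a,\sigma)$. Both therefore extend smoothly to $\sigma=0$, $a\ne0$. Homogeneity gives $\nabla s=O(1)$, $\nabla^2s=O(1/s)$ and $\nabla^2V=O(1)$.

The chain rule and (5) now bound the Hessian of $\psi(h,v,s)$; in particular, $B_s\nabla^2s=O(1)$. On the support of the cutoff, all four variables are $O(s)$. There $R=O(s^2)$, $\nabla R=O(s)$ and $\nabla^2R=O(1)$. The first and second derivatives of the cutoff are $O(1/s)$ and $O(1/s^2)$. So the last term has a bounded Hessian too.

**(a)** If $|v|,|h|\le\sigma/2$, the cutoff equals one. By (6) and $V'(a)=-Kbs$,

$$\lambda h+\Psi=(\lambda-a)h+\tfrac K2hv+V(\lambda)+Kb\sigma\lambda .$$

Take $W=V(\lambda)+Kb\sigma\lambda$. It vanishes for $|\lambda|\le\sigma/2$, because $s(t)=\sigma$ for $|t|\le\sigma/2$.

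**(b)** Near $(0,0,h,\sigma)$ with $h>3\sigma$, we have $s=\sigma$, and both $\psi$ and the cutoff vanish. Thus $\Psi=Kb\sigma v$ there.

**(c)** The directions $\xi$ and $\bar\xi$ leave $a$, and hence $s$, unchanged.

First suppose $|h|,|v|\le s$. Regard $R$ as a function of $(v,h)$ with $a$ fixed. By (7), its value, gradient and Hessian are bounded by absolute multiples of $\sqrt Ks^2$, $\sqrt Ks$ and $\sqrt K$, respectively. Together with (6), this gives

$$\bar\xi^\top A\xi\ge\big(K/2-C'\sqrt K\big)(\alpha^2+\beta^2),$$

where $C'$ does not depend on $K$. Fix $K$ so that the coefficient is at least one. Since $A$ is bounded, (c) follows in this region.

Elsewhere the cutoff vanishes locally, and the derivative along $\xi$ is

$$\partial_\xi\Psi=\tfrac K2\big[(\beta+\alpha)B_t(h+v,s)-(\beta-\alpha)B_t(h-v,s)\big]+Kb\sigma\alpha .$$

Write $\theta_\pm=B_{tt}(h\pm v,s)\in[0,1]$. Differentiating along $\bar\xi$ gives

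$$\bar\xi^\top A\xi=\tfrac K2\big[\theta_+(\alpha+\beta)^2+\theta_-(\alpha-\beta)^2\big].$$

By (5) and (7), the gradient of $B_t(h\pm v,s)$ in $(\lambda,v,h)$ has norm at most $6\theta_\pm$. Hence

$$\|A\xi\|^2\le9K^2\big(\theta_+|\alpha+\beta|+\theta_-|\alpha-\beta|\big)^2\le36K\,\bar\xi^\top A\xi .$$

Taking $C_1$ large enough completes the proof. ∎

### A.2 Proof of Lemma 5

In the bilinear terms of (3), each coordinate has at most three neighbors, with coefficients of size at most one. The gates act on disjoint coordinates. So $H=\nabla_\zeta^2g$ satisfies $\|H\|\le3+C_1$.

For the lower bound, fix a point and suppose $H\dot\zeta=\pi$ with $\|\pi\|\le1$. It suffices to show $\|\dot\zeta\|=O(k^2)$ with an absolute constant. Let $A_j$ be the Hessian of the $j$th gate, and put $F_j=A_j(\dot\lambda_j,\dot v_j,\dot h_j)^\top\in\mathbb R^3$. With $\dot h_0=\dot\lambda_{M+1}=0$, the equations read

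$$
\begin{aligned}
\pi^\lambda_j&=\dot h_j-\gamma\dot h_{j-1}+\dot w_{j,1}/\sqrt k+F_{j,1},\\
\pi^v_j&=-\dot w_{j,k}/\sqrt k+F_{j,2},\\
\pi^h_j&=\dot\lambda_j-\gamma\dot\lambda_{j+1}+F_{j,3},\\
\pi^w_{j,l}&=\dot r_{j,l-1}-\dot r_{j,l}\qquad(1\le l\le k),\\
\pi^r_{j,l}&=\dot w_{j,l+1}-\dot w_{j,l}\qquad(1\le l<k).
\end{aligned}
$$

**Step 1: the delay lines.** Let $\dot a_j=\dot\lambda_j-\dot v_j$. Summing the fourth equation over $l$ gives $\dot a_j=\sqrt k\sum_l\pi^w_{j,l}$. Therefore $\|\dot a\|\le k$.

The first, second and fifth equations combine to eliminate $\dot w$:

$$q_j:=\pi^\lambda_j+\pi^v_j+\frac1{\sqrt k}\sum_l\pi^r_{j,l}=\dot h_j-\gamma\dot h_{j-1}+F_{j,1}+F_{j,2}.$$

By Cauchy-Schwarz, $\|(q,\pi^h)\|\le\sqrt3<2$.

**Step 2: the main chain.** Put $\xi_j=(\dot\lambda_j,\dot\lambda_j,\dot h_j)$ and $\bar\xi_j=(\dot h_j,\dot h_j,\dot\lambda_j)$. Then $F_j=A_j(\xi_j-\dot a_je_2)$, where $e_2=(0,1,0)$. Define $X,E\ge0$ by

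$$X^2=\|\dot h\|^2+\|\dot\lambda\|^2,\qquad E^2=\sum_j\bar\xi_j^\top A_j\xi_j .$$

Lemma 4(c), applied also with $\alpha$ and $\beta$ exchanged, shows that the second sum is nonnegative and that

$$\sum_j\|A_j\xi_j\|^2\le C_1E^2,\qquad\sum_j\|A_j\bar\xi_j\|^2\le C_1E^2.$$

The shift operator has norm at most one, so

$$2X\ge q^\top\dot h+(\pi^h)^\top\dot\lambda\ge(1-\gamma)X^2+\sum_j\bar\xi_j^\top F_j\ge\frac{X^2}{k^2}+E^2-\sqrt{C_1}\,kE .$$

Since $2X+\sqrt{C_1}kE\le k\sqrt{4+C_1}\,\sqrt{X^2/k^2+E^2}$, we obtain

$$X^2/k^2+E^2\le(4+C_1)k^2 .$$

Thus $X=O(k^2)$ and $E=O(k)$. It follows that the stacked vector $F=(F_j)_j$ satisfies

$$\|F\|\le\sqrt{C_1}E+C_1\|\dot a\|=O(k).$$

**Step 3: the other coordinates.** The second and fifth equations give

$$|\dot w_{j,l}|\le\sqrt k\,\big(|F_{j,2}|+|\pi_j^v|+\|\pi^r_j\|\big).$$

Hence $\|\dot w\|\le k(\|F\|+2)=O(k^2)$. The fourth equation gives $|\dot r_{j,l}|\le|\dot\lambda_j|/\sqrt k+\sqrt k\|\pi_j^w\|$, so $\|\dot r\|\le X+k$. Finally, $\|\dot v\|\le X+k$. All components of $\dot\zeta$ are therefore $O(k^2)$. ∎

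### A.3 Proof of Lemma 6

Take $\bar{\mathbf z}=0$. Write $H_0=\nabla^2f(0)=Q\Lambda Q^\top$, where $Q$ is special orthogonal and $\Lambda$ is diagonal with the sign pattern of $S$. Interpolate linearly from $\tau S$ to $\Lambda$, and then rotate from $I$ to $Q$. After reparametrization, this gives a smooth path of symmetric matrices $P(\rho)$ with singular values in $[\mu,L]$. It equals $\tau S$ for $\rho\le0$ and $H_0$ for $\rho\ge1$.

Let $\mathcal R$ be $f$ minus its second-order Taylor polynomial at $0$, and let $\chi$ be as in A.1. For $\delta,r\in(0,1)$, put $\rho(\mathbf z)=1+\delta\log(\|\mathbf z\|/r)$ and

$$\tilde f(\mathbf z)=f(\mathbf z)+\tfrac12\mathbf z^\top\big(P(\rho(\mathbf z))-H_0\big)\mathbf z-\chi(\|\mathbf z\|/r)\,\mathcal R(\mathbf z).$$

This equals $f$ for $\|\mathbf z\|\ge r$ and equals the required quadratic near $0$. In particular, it is smooth.

We have $\|\nabla\rho\|=\delta/\|\mathbf z\|$ and $\|\nabla^2\rho\|=\delta/\|\mathbf z\|^2$. Also, $\mathcal R$ vanishes at $0$ together with its first two derivatives. Hence, for $0<\|\mathbf z\|\le r$,

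$$\nabla^2\tilde f(\mathbf z)=P(\rho(\mathbf z))+O(\delta)+O(r),$$

with constants independent of $\delta$ and $r$. Choose both so small that the error is at most $\mu/2$ and the modification lies inside the given ball. ∎

### A.4 Proof of Theorem 1

By translation, take $\mathbf z_0=0$. Fix $k\ge2$ and set $M=2\lceil T/(2k+2)\rceil$.

**Step 1: the chain property.** Define

$$\mathcal N(\zeta,\sigma)=-\gamma\lambda_1+\sum_j\big[\lambda_jh_j+\Psi(\lambda_j,v_j,h_j,\sigma)-(1+K/2)v_jh_j\big].$$

The rest of $g$ couples only consecutive coordinates. That is, for suitable constants $c_i$,

$$g(\zeta,\sigma)=\sum_{i<N}c_i\zeta_i\zeta_{i+1}+\mathcal N(\zeta,\sigma).$$

Let $\zeta_{\le t}$ be $\zeta$ with all coordinates after the $t$th set to zero. For $t\ge1$,

$$|\zeta_i|\le\sigma/2\ \text{ for all }i\ge t\quad\Longrightarrow\quad\mathcal N(\zeta,\sigma)=\mathcal N(\zeta_{\le t},\sigma).\tag{8}$$

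To check this, consider one cell. If $v_j$ has index below $t$, then $h_j$ has index at most $t$, and truncation changes nothing. Otherwise the bracket equals $W(\lambda_j,\sigma)$ by Lemma 4(a). Then either $\lambda_j$ is not truncated, or $W$ vanishes both before and after truncation.

Lemma 4(a) also shows that $\mathcal N=-\gamma\zeta_1$ near $\zeta=0$. The quadratic form $\sum c_i\zeta_i\zeta_{i+1}$ therefore has Hessian $\nabla_\zeta^2g(0,\sigma)$, which obeys the bounds of Lemma 5.

**Step 2: a random embedding.** Let $D>2T$. Draw independently a uniform unit vector $u_1\in\mathbb R^D$ and Haar orthogonal $D\times D$ matrices $O_1,\dots,O_{N-1}$. Set $u_{i+1}=O_iu_i$. For $\mathbf z=(z^1,\dots,z^N)\in(\mathbb R^D)^N$ and $\sigma_0\in(0,1)$, define

$$\zeta_i(\mathbf z)=u_i^\top z^i,\qquad\sigma(\mathbf z)=\sigma_0\sqrt{1+\|\mathbf z\|^2},$$

$$f(\mathbf z)=\sum_{i<N}c_i\,(z^{i+1})^\top O_iz^i+\mathcal N\big(\zeta(\mathbf z),\sigma(\mathbf z)\big).$$

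Below, constants in $O(\cdot)$ may depend on $k$ and $M$. They do not depend on $D$, $\sigma_0$ or the random draw.

Complete $u_1$ to an orthonormal basis and transport it by the $O_i$. In these bases, $f$ is $g(\zeta,\sigma(\mathbf z))$ plus $D-1$ copies of the quadratic form from Step 1, on separate coordinates. If $\sigma$ were constant, $f$ would obey the bounds of Lemma 5.

The function $g+\gamma\zeta_1$ is homogeneous of degree two in $(\zeta,\sigma)$, with bounded Hessian. Hence $\partial_\sigma g=O(\sqrt{1+\|\mathbf z\|^2})$. Moreover,

$$\|\nabla\sigma\|\le\sigma_0,\qquad\|\nabla^2\sigma\|\le\sigma_0/\sqrt{1+\|\mathbf z\|^2}.$$

The variation of $\sigma$ thus changes the Hessian by $O(\sigma_0)$, uniformly in $\mathbf z$. For small $\sigma_0$, the function $f$ is $\big(1/(2C_2k^2),2C_2\big)$-nondegenerate.

Its Hessian at $0$ couples only odd blocks to even blocks, so its spectrum there is symmetric about zero. By continuity, the inertia is $(n,n)$ everywhere, with $n=ND/2$. Give any fixed $n$ coordinates to Player 1 and the rest to Player 2.

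**Step 3: the critical point.** Let $\zeta^\circ$ have $h_j=\gamma^j$ and all other coordinates zero, and let $\mathbf z^\circ=(\zeta^\circ_iu_i)_i$. For small $\sigma_0$, Lemma 4(b) gives $\nabla f(\mathbf z^\circ)=O(\sigma_0)$. By (1), $\|\mathbf z^*-\mathbf z^\circ\|=O(\sigma_0)$.

The last $M/2$ cells have indices greater than $T$. Their part of $\zeta^\circ$ has norm

$$\frac{\gamma^{M/2}}{\sqrt{1+\gamma^M}}\|\mathbf z^\circ\|\ge\frac{\gamma^{M/2}}{\sqrt2}\|\mathbf z^\circ\|.$$

Suppose $|\zeta_i(\mathbf z)|\le\sigma(\mathbf z)/2$ for all $i>T$. If $\|\mathbf z\|\ge2\|\mathbf z^\circ\|$, then $\|\mathbf z-\mathbf z^\circ\|\ge\|\mathbf z^\circ\|$. Otherwise $\sigma(\mathbf z)=O(\sigma_0)$, and

$$\|\mathbf z-\mathbf z^\circ\|\ge\gamma^{M/2}\|\mathbf z^\circ\|/\sqrt2-O(\sigma_0).$$

We can therefore fix $\sigma_0$, independently of $D$, so that every such $\mathbf z$ satisfies

$$\|\mathbf z-\mathbf z^*\|\ge\tfrac12\gamma^{M/2}\|\mathbf z^*\|>0.\tag{9}$$

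**Step 4: one coordinate per query.** Consider an *ideal run* of the method. Its $t$th query is answered using $f$ with $\zeta(\mathbf z)_{\le t}$ in place of $\zeta(\mathbf z)$. This answer is determined by the query, by $u_1,\dots,u_t$, and by the products $O_iz_t^i$ and $O_i^\top z_t^{i+1}$. For $t\le T$, define

$$E_t=\operatorname{span}\{z_s^t,\ O_t^\top z_s^{t+1}:1\le s\le t\},\qquad\delta_t=\mathbb E\|\Pi_{E_t}u_t\|^2,$$

where $\Pi$ denotes orthogonal projection. Set $\delta_0=0$.

Let $\mathcal F_1$ be generated by the seed and all the $O_i$. For $2\le t\le T+1$, let $\mathcal F_t$ be generated by:

- the seed, $u_1$, and all $O_i$ with $i\ne t-1$;
- the products with $O_{t-1}$ and $O_{t-1}^\top$ from rounds $1,\dots,t-1$.

The vectors $u_1,\dots,u_{t-1}$ do not depend on $O_{t-1}$. Hence $\mathbf z_1,\dots,\mathbf z_t$ are $\mathcal F_t$-measurable, and the first $t-1$ rounds access $O_{t-1}$ only through adaptively chosen products.

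We use the standard conditioning property of Haar matrices (see, e.g., Rangan et al., 2019). Given such products, $O_{t-1}$ is known on $E_{t-1}$ and is uniformly distributed among the isometries from $E_{t-1}^\perp$ onto $(O_{t-1}E_{t-1})^\perp$. This follows from invariance of Haar measure, one product at a time.

Conditionally on $\mathcal F_t$, then, $u_t$ is the known vector $O_{t-1}\Pi_{E_{t-1}}u_{t-1}$ plus a centered random vector. The latter is uniform on a sphere of radius at most one, in a subspace of dimension at least $D-2T$. For $t=1$ the same holds with known part zero. Every $\mathcal F_t$-measurable subspace $Y$ of dimension at most $p$ therefore satisfies

$$\mathbb E\|\Pi_Yu_t\|^2\le\delta_{t-1}+\frac p{D-2T}.\tag{10}$$

The subspace $E_t$ is $\mathcal F_t$-measurable and has dimension at most $2T$. By induction, $\delta_t\le2T^2/(D-2T)$ for $t\le T$.

For $i\ge t$, we have

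$$\zeta_i(\mathbf z_t)=u_t^\top\big(O_t^\top\cdots O_{i-1}^\top z_t^i\big).$$

The vector in parentheses is $\mathcal F_t$-measurable and has norm at most $\|\mathbf z_t\|\le\sigma(\mathbf z_t)/\sigma_0$. Apply (10) to its span and use Markov's inequality:

$$\mathbb P\Big(|\zeta_i(\mathbf z_t)|\ge\tfrac12\sigma(\mathbf z_t)\Big)\le\frac{4(2T^2+1)}{\sigma_0^2(D-2T)}.$$

Choose $D$ so large that, with probability at least $0.9$, none of these events occurs for $t\le T+1$ and $i\ge t$. This choice does not depend on the method.

On this good event, (8) shows that the ideal function for round $t$ agrees with $f$ near $\mathbf z_t$. The real and ideal runs therefore coincide. All of $\mathbf z_1,\dots,\mathbf z_{T+1}$ then satisfy (9). By averaging, we can fix one draw of $f$ for which the good event has probability at least $0.9$ over the seed.

**Step 5: conclusion.** Apply Lemma 6 at $\mathbf z^*$, in a ball of radius smaller than the bound in (9). The run is unchanged on the good event, and $\mathbf z^*$ becomes a differential Nash equilibrium.

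The resulting function is $\big(1/(4C_2k^2),4C_2\big)$-nondegenerate. Set $\kappa_0=64C_2^2$ and $k=\lfloor\sqrt\kappa/(4C_2)\rfloor\ge2$. Multiplying the objective and all oracle answers throughout by $L/(4C_2)$ gives Assumption 1.

Finally, $\gamma\ge\frac34$, $\log(1/\gamma)\le1/(k^2-1)$ and $(k^2-1)(2k+2)\ge2k^3$. Therefore

$$\tfrac12\gamma^{M/2}\ge\tfrac12\gamma^{1+T/(2k+2)}\ge\tfrac38\exp\Big(-\frac T{2k^3}\Big).$$

Since $k\ge\sqrt\kappa/(8C_2)$, inequality (9) implies (2). ∎

### A.5 Proof of Theorem 2

Let $\mathcal A$ be a deterministic method of any order. Define a first-order method $\mathcal A'$ that simulates $\mathcal A$. At each query it passes on the true value and gradient, reports the Hessian as $(L/2)S$, and reports all higher derivatives as zero.

Apply Theorem 1 to $\mathcal A'$ with parameters $(2\mu,L/2)$. This gives a game $f$ on which the output satisfies (2) with constant $8C$.

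Around the distinct query points of this run, choose balls with disjoint closures. Make each closure avoid $\mathbf z^*$, unless $\mathbf z^*$ is its center. Apply Lemma 6 in each ball with $\tau=L/2$. Because the balls are disjoint, the resulting $\tilde f$ is $(\mu,L)$-nondegenerate. The point $\mathbf z^*$ remains a differential Nash equilibrium.

At every query point, the true derivatives of $\tilde f$ are exactly those that $\mathcal A'$ reported. By induction, $\mathcal A$ makes the same queries on $\tilde f$ and returns the same point. ∎
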